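# Short proofs of stationary point conditions for H-differentiable generalized complementarity problems over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized complementarity problem over a symmetric cone, GSCCP(f, g), with H-differentiable data, through a merit function $\Psi=\psi(f,g)$. We assume that the H-differential of $g$ consists of nonsingular maps and that the partial gradients of $\psi$ satisfy a blockwise sign condition. We then give a short proof that stationary points are solutions under Cartesian $P_0$ or $P$ hypotheses, under relative regularity, and, with an additional cone condition on the gradient, under Cartesian semimonotonicity. The strict sign condition is proved for the Fischer–Burmeister function without distinguishing interior from boundary points. The weak one is proved for the natural residual and the implicit Lagrangian. The main theorem reconstructs the results announced by Tang and Ma, of whose paper only the opening pages were available to us.

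**Keywords:** Generalized complementarity problem; Symmetric cone; Euclidean Jordan algebra; C-function; H-differentiability; Cartesian $P_0$-property

## 1. Introduction

Let $J$ be a Euclidean Jordan algebra with cone of squares $K$, and let $f,g:J\to J$ be continuous. The problem GSCCP(f, g) asks for a point $x$ with

$$f(x)\in K,\qquad g(x)\in K,\qquad \langle f(x),g(x)\rangle=0. \tag{1.1}$$

Write $J=J_1\times\cdots\times J_m$ and $K=K_1\times\cdots\times K_m$ with simple, mutually orthogonal factors. Then (1.1) holds exactly when it holds in every block. Nonlinear, second-order cone and semidefinite complementarity problems are special cases.

A standard approach is to minimize a merit function $\Psi(x)=\psi(f(x),g(x))$, so one needs to know when its stationary points solve (1.1). For the nonnegative orthant, the $P_0$ condition and the regularity condition come from Refs. [2,3]. Tawhid [4] treated generalized problems using the H-differentials of Gowda and Ravindran [5]. Tang and Ma [1] carried this programme to symmetric cones, using Cartesian properties in the sense of Chen and Qi [6]; see also Ref. [7].

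For the Fischer–Burmeister (FB) function on a general symmetric cone, the shortest complete route known to us passes through two papers. Pan and Chen [8] prove that the merit function is smooth, and Pan, Chang and Chen [9] deduce the stationary point theorem for differentiable data. As we recall it, this route treats boundary points separately, through a Peirce decomposition. The semidefinite and second-order cone cases are in Refs. [10,11].

Our proof has two ingredients.

* One operator inequality (Lemma 3.2) yields both the differentiability of the FB merit function and the sign of its partial gradients, by the same computation at every point.
* Restricting to the lines spanned by the blocks of one partial gradient reduces the Cartesian $P_0$ and $P$ cases to the fact that a non-surjective square matrix has a kernel.

The complete proof for the FB function under the Cartesian $P_0$ hypothesis consists of Lemmas 3.1 and 3.2, Theorem 3.3 and case (a) of Theorem 4.1. Its Jordan-algebraic input is limited to the textbook facts of Section 2.

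**Scope.** We had access only to the abstract, Section 1 and the start of Section 2 of Ref. [1]. These pages list the hypotheses of the main result, but they do not define them, state the theorem or name the C-function. Theorem 4.1 and Corollary 4.2 are therefore our reconstruction. We cannot certify that they match Ref. [1] clause by clause, nor compare with the proofs there. For this reason we allow a general $\psi$. We also show that, for differentiable block-separable merit functions, our sign conditions are necessary for the $P$ and $P_0$ statements.

Section 2 collects the background. Section 3 computes H-differentials of merit functions and verifies the sign conditions. Section 4 analyses stationary points.

We write $x\succeq y$ for $x-y\in K$ and $x\succ y$ for $x-y\in\operatorname{int}K$. The projection onto $K$ is $[\cdot]_+$, the adjoint of $A$ is $A^*$, and $x_i$ is the block of $x$ in $J_i$. A pair $(a,b)$ is *complementary* if $a,b\in K$ and $\langle a,b\rangle=0$.

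## 2. Preliminaries

The following facts are in Ref. [12, Chapters II–III]. Let $e$ be the identity of $J$, and put

$$L_xy=x\circ y,\qquad Q_x=2L_x^2-L_{x^2}.$$

* The cone $K$ is self-dual. Every $x$ has a spectral decomposition, and every $x\in K$ has a unique square root in $K$.
* The maps $L_x$ and $Q_x$ are self-adjoint, $Q_xe=x^2$, and $Q_xK\subseteq K$.
* If $c\succ0$, then $L_c$ and $Q_c$ are positive definite and $Q_c^{-1}=Q_{c^{-1}}$.

By Moreau's theorem, $z=[z]_+-[-z]_+$ is the only representation of $z$ as a difference of two orthogonal elements of $K$, and $\frac12\|[z]_+\|^2$ has gradient $[z]_+$. The spectral decomposition gives $2[z]_+=z+|z|$, where $|z|=\sqrt{z^2}$. Hence

$$(a,b)\text{ is complementary}\iff a=[a-b]_+\iff a+b=|a-b|\iff a+b\in K,\ a\circ b=0. \tag{2.1}$$

**Definition 2.1** (Ref. [5]). A nonempty set $T$ of linear maps is an *H-differential* of a map $F$ at $\bar x$ if every sequence $x^k\to\bar x$ has a subsequence along which, for some $A\in T$,

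$$F(x^k)-F(\bar x)=A(x^k-\bar x)+o(\|x^k-\bar x\|).$$

The Fréchet derivative and the Bouligand subdifferential of a semismooth map are examples [5]. For real-valued maps we identify linear functionals with vectors.

## 3. H-differentials of the merit functions

Fix $\bar x$ and put $(a,b)=(f(\bar x),g(\bar x))$. Let $T$ be an H-differential of the map $(f,g)$ at $\bar x$, written as a set of pairs $(A,B)$. If $T_f$ and $T_g$ are H-differentials of $f$ and $g$, one may take $T=T_f\times T_g$.

Let $G\subseteq J\times J$ be an H-differential of $\psi:J\times J\to\mathbb R$ at $(a,b)$. If $\psi$ is differentiable, we take $G=\{(\nabla_a\psi,\nabla_b\psi)\}$.

**Lemma 3.1.** *The following set is an H-differential of $\Psi$ at $\bar x$:*

$$T_\Psi=\{A^*u+B^*v:\ (A,B)\in T,\ (u,v)\in G\}.$$

**Proof.** Let $h^k\to0$. Along a subsequence,

$$(f,g)(\bar x+h^k)-(a,b)=(Ah^k,Bh^k)+o(\|h^k\|)$$

for some $(A,B)\in T$. This increment is $O(\|h^k\|)$. So along a further subsequence, for some $(u,v)\in G$,

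$$\Psi(\bar x+h^k)-\Psi(\bar x)=\langle u,Ah^k\rangle+\langle v,Bh^k\rangle+o(\|h^k\|).\qquad\square$$

We call $\bar x$ *stationary* if $0\in T_\Psi$. The weak and strict sign conditions are the following requirements on every $(u,v)\in G$.

* **(W)** $\langle u_i,v_i\rangle\ge0$ for all $i$, and $(u,v)=0$ if and only if $(a,b)$ is complementary.
* **(S)** Condition (W) holds, and $\langle u_i,v_i\rangle>0$ whenever $u_i\ne0$.

For $0\le\theta<1$ define

$$\phi_\theta(a,b)=a+b-\sqrt{\theta(a+b)^2+(1-\theta)(a-b)^2},\qquad \psi_\theta=\tfrac12\|\phi_\theta\|^2 .$$

This is the family of Kanzow and Kleinmichel [13]. The value $\theta=\frac12$ gives the FB function, and $\theta=0$ gives twice the natural residual. By (2.1), $\phi_\theta$ is a C-function: it vanishes exactly at complementary pairs.

We do not claim the next two statements as new. For second-order cones, (i) goes back to Ref. [14], and Lipschitz continuity for second-order and semidefinite cones is in Ref. [15]. Our proof of (i) is a Perron–Frobenius argument in the style of Schur's test.

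**Lemma 3.2.**

(i) *If $c\in K$ and $c^2\succeq x^2+y^2$, then $\|x\circ w\|^2+\|y\circ w\|^2\le\|c\circ w\|^2$ for all $w\in J$.*

(ii) *The map $(x,y)\mapsto\sqrt{x^2+y^2}$ is 1-Lipschitz.*

**Proof.** (i) Replacing $c$ by $c+\varepsilon e$ and letting $\varepsilon\downarrow0$, we may assume $c\succ0$. The map $R=Q_c^{-1}(Q_x+Q_y)$ sends $K$ into $K$, and $Re\preceq Q_c^{-1}c^2=e$. So $R$ maps the bounded neighbourhood $\{z:-e\preceq z\preceq e\}$ of $0$ into itself, and its real eigenvalues are at most $1$.

The maximum over $w\neq 0$ of $\langle(Q_x+Q_y)w,w\rangle/\langle Q_cw,w\rangle$ is such an eigenvalue. Therefore

$$\langle Q_xw,w\rangle+\langle Q_yw,w\rangle\le\langle Q_cw,w\rangle .$$

Add the inequality $\langle x^2+y^2,w^2\rangle\le\langle c^2,w^2\rangle$ and use the identity $2\|z\circ w\|^2=\langle Q_zw,w\rangle+\langle z^2,w^2\rangle$.

(ii) For $\varepsilon>0$, the map $c=\sqrt{x^2+y^2+\varepsilon e}$ is smooth by the inverse function theorem. Its derivative $\dot c$ in the direction $(h,k)$ satisfies $c\circ\dot c=x\circ h+y\circ k$. With $w=L_c^{-1}\dot c$, part (i) gives

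$$\|\dot c\|^2=\langle c\circ\dot c,w\rangle=\langle h,x\circ w\rangle+\langle k,y\circ w\rangle\le\|(h,k)\|\,\|\dot c\|.$$

So this map is 1-Lipschitz. Let $\varepsilon\downarrow0$. $\square$

**Theorem 3.3.** *For $0<\theta<1$, the function $\psi_\theta$ is differentiable and satisfies (S) at every point.*

**Proof.** Since $\psi_\theta$ is a sum over the blocks, we may work in one block. Put

$$\sigma=a+b,\qquad d=a-b,\qquad c=\sqrt{\theta\sigma^2+(1-\theta)d^2},\qquad p=\sigma-c .$$

By Lemma 3.2(i),

$$\theta\|\sigma\circ z\|^2+(1-\theta)\|d\circ z\|^2\le\|c\circ z\|^2\qquad\text{for all }z. \tag{3.1}$$

In particular, $c\circ z=0$ implies $p\circ z=0$, and so $\langle p,z\rangle=\langle e,p\circ z\rangle=0$. Thus $p\perp\ker L_c$, and we can choose $w$ with

$$c\circ w=p .$$

Perturb $(a,b)$ by a vector of norm $\eta$, and denote increments by $\Delta$. Lemma 3.2(ii) gives $\Delta c=O(\eta)$. Expanding the formula for $c^2$ then gives

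$$c\circ\Delta c=\theta\,\sigma\circ\Delta\sigma+(1-\theta)\,d\circ\Delta d+O(\eta^2).$$

The inner product of the left side with $w$ is $\langle p,\Delta c\rangle$. Also $\Delta\psi_\theta=\langle p,\Delta\sigma-\Delta c\rangle+O(\eta^2)$. Hence $\psi_\theta$ is differentiable, with partial gradients

$$u=p-\theta\,\sigma\circ w-(1-\theta)\,d\circ w,\qquad v=p-\theta\,\sigma\circ w+(1-\theta)\,d\circ w. \tag{3.2}$$

Apply (3.1) with $z=w$:

$$\begin{aligned}\langle u,v\rangle&=\|p-\theta\,\sigma\circ w\|^2-(1-\theta)^2\|d\circ w\|^2\\ &\ge\|p-\theta\,\sigma\circ w\|^2-(1-\theta)\big(\|p\|^2-\theta\|\sigma\circ w\|^2\big)\\ &=\theta\|\sigma\circ w-p\|^2=\theta\|p\circ w\|^2 .\end{aligned}$$

If $p\ne0$, then $\langle c,p\circ w\rangle=\|p\|^2>0$, so $p\circ w\neq0$ and $\langle u,v\rangle>0$. If $p=0$, the choice $w=0$ gives $u=v=0$. $\square$

The next proposition is needed only to apply the main theorem to other merit functions. The function in (ii) is the implicit Lagrangian, studied on symmetric cones in Ref. [16]. The function in (iii) extends one used in Ref. [17].

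**Proposition 3.4.**

(i) *With $p=\phi_0(a,b)$, the function $\psi_0$ has the H-differential*
$$G=\{(p-q,\,p+q):\ \|q_i\|\le\|p_i\|\text{ for all }i\},$$
*and (W) holds.*

(ii) *For $\alpha>1$, condition (W) holds everywhere for*
$$\psi=\langle a,b\rangle+\tfrac1{2\alpha}\big(\|[a-\alpha b]_+\|^2-\|a\|^2+\|[b-\alpha a]_+\|^2-\|b\|^2\big).$$

(iii) *At points where $a,b,a\circ b\in K$, condition (S) holds for*
$$\psi=\tfrac12\big(\|a\circ b\|^2+\|[-a]_+\|^2+\|[-b]_+\|^2\big).$$

**Proof.** (i) In the notation above, $\Delta\psi_0=\langle p,\Delta\sigma-\Delta|d|\rangle+O(\eta^2)$. Lemma 3.2(ii), applied in each block, lets us write $\langle p_i,\Delta|d_i|\rangle=\langle q_i,\Delta d_i\rangle$ with $\|q_i\|\le\|p_i\|$. Along any sequence of perturbations, pass to a subsequence on which $q$ converges. This shows that $G$ is an H-differential. Condition (W) follows from $\langle u_i,v_i\rangle=\|p_i\|^2-\|q_i\|^2$ and $u+v=2p$.

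(ii) Put $r=a-[a-\alpha b]_+$ and $s=b-[b-\alpha a]_+$. The partial gradients are $u=s-r/\alpha$ and $v=r-s/\alpha$. They both vanish exactly when $r=s=0$, which by (2.1) means that $(a,b)$ is complementary. With $y=b-a/\alpha$ and $z=b-\alpha a$, they can be rewritten as

$$u=[y]_+-[z]_+,\qquad v=\alpha^{-1}[-z]_+-\alpha[-y]_+ .$$

So $\langle u_i,v_i\rangle=\alpha^{-1}\langle[y_i]_+,[-z_i]_+\rangle+\alpha\langle[z_i]_+,[-y_i]_+\rangle\ge0$.

(iii) Work in one block and put $w=a\circ b\in K$. Then $u=b\circ w$ and $v=a\circ w$, and

$$2\langle u,v\rangle=\langle Q_wa,b\rangle+\langle w,w^2\rangle .$$

This is positive if $w\ne0$. If $w=0$, then $u=v=0$ and the pair is complementary. $\square$

## 4. Stationary point analysis

A linear map $M$ on $J$ has the *Cartesian $P_0$-property* if every $y\ne0$ has a block with

$$y_i\ne0\quad\text{and}\quad\langle y_i,(My)_i\rangle\ge0 .$$

It has the *Cartesian $P$-property* if the inequality can always be taken strict. Requiring these conditions only for $y\in K\setminus\{0\}$ defines the *Cartesian $E_0$-property* (semimonotonicity) and the *Cartesian $E$-property* (strict semimonotonicity).

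Assume that $B$ is nonsingular for all $(A,B)\in T$, and put

$$\mathcal M=\{AB^{-1}:(A,B)\in T\}.$$

For $(u,v)\in G$, define the cone $Y=Y_1\times\cdots\times Y_m$ by

$$Y_i=\begin{cases}K_i&\text{if }u_i\succ0\text{ and }v_i\succ0,\\ -K_i&\text{if }u_i\prec0\text{ and }v_i\prec0,\\ \mathbb R_+u_i&\text{otherwise.}\end{cases}$$

Then $u$ lies in the relative interior $\operatorname{ri}Y$. We call $\bar x$ *relatively regular* if, for every $(u,v)\in G$, every $M\in\mathcal M$ and every nonzero $z\in\operatorname{ri}Y$, some nonzero $s\in Y$ satisfies $\langle z,Ms\rangle\ge0$. It is *strictly relatively regular* if the inequality can always be taken strict. On the orthant, $Y$ is the usual sign pattern of Ref. [3].

**Theorem 4.1.** *Let $f,g$ be H-differentiable at $\bar x$, with $B$ nonsingular for all $(A,B)\in T$. Suppose that (S) holds together with one of the following.*

(a) *Every $M\in\mathcal M$ has the Cartesian $P_0$-property.*

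(b) *Every $M\in\mathcal M$ has the Cartesian $E_0$-property, and $u\in K\cup(-K)$ for all $(u,v)\in G$.*

(c) *The point $\bar x$ is relatively regular.*

*Then $0\in T_\Psi$ if and only if $\bar x$ solves GSCCP(f, g).*

*The same conclusion holds under (W) if $P_0$, $E_0$ and regularity are replaced by $P$, $E$ and strict regularity. Moreover, under (W) every solution is strictly relatively regular.*

**Proof.** At a solution, (W) gives $G=\{0\}$. Hence $T_\Psi=\{0\}$ and $Y=\{0\}$, so strict regularity holds vacuously.

Now suppose that $\bar x$ is not a solution and that $A^*u+B^*v=0$. With $M=AB^{-1}$, this says

$$\langle u,My\rangle+\langle v,y\rangle=0\qquad\text{for all }y\in J. \tag{4.1}$$

If $u=0$, then (4.1) gives $v=0$, contrary to (W). So $I=\{i:u_i\ne0\}$ is nonempty. For $i\in I$, the numbers $\delta_i=\langle u_i,v_i\rangle$ are nonnegative under (W) and positive under (S).

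For $t\in\mathbb R^I$, let $y(t)$ have blocks $t_iu_i$ for $i\in I$ and zero blocks elsewhere. Put $F_i(t)=\langle u_i,(My(t))_i\rangle$. Then (4.1) gives

$$\sum_{i\in I}\big(F_i(t)+\delta_it_i\big)=0\qquad\text{for all }t\in\mathbb R^I. \tag{4.2}$$

(a) By (4.2), the linear map $t\mapsto(F_i(t)+\delta_it_i)_{i\in I}$ on $\mathbb R^I$ is not surjective. So it vanishes at some $t\ne0$. Then $y=y(t)\ne0$, and each nonzero block of $y$ satisfies

$$\langle y_i,(My)_i\rangle=t_iF_i(t)=-\delta_it_i^2 .$$

This contradicts the $P_0$-property under (S) and the $P$-property under (W).

(b) Let $\Pi$ be the projection onto the standard simplex of $\mathbb R^I$. By Brouwer's theorem, the simplex contains a point with $t=\Pi(t-F(t))$. This point minimizes the linear functional $\langle F(t),\cdot\rangle$ on the simplex. So whenever $t_i>0$, (4.2) gives

$$F_i(t)=\min_{j\in I}F_j(t)\le-\frac1{|I|}\sum_{j\in I}\delta_jt_j .$$

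One of $\pm y(t)$ lies in $K\setminus\{0\}$; call it $y$. On each of its nonzero blocks, $\langle y_i,(My)_i\rangle=t_iF_i(t)$ is negative under (S) and nonpositive under (W). This contradicts the $E_0$- or $E$-property, respectively.

(c) For nonzero $s\in Y$, the number $\langle v,s\rangle$ is positive under (S) and nonnegative under (W). Apply regularity, respectively strict regularity, with $z=u$. We obtain $s$ with $\langle u,Ms\rangle+\langle v,s\rangle>0$, contrary to (4.1). $\square$

The device in (b) is the classical one for finding a symmetric equilibrium of a game. If the hypotheses in (a) or (b) are placed on $M^*$ rather than $M$, the proof is shorter still: take $y=\pm u$ and use $M^*u=-v$.

We next pass to hypotheses on the functions themselves. For $x,x'\in J$ put

$$D_i(x,x')=\langle f_i(x)-f_i(x'),\,g_i(x)-g_i(x')\rangle .$$

We say that $f,g$ have

* the *relatively uniform Cartesian $P$-property* if $\max_iD_i(x,x')\ge\mu\|x-x'\|^2$ for some $\mu>0$ and all $x,x'$;
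* the *relatively Cartesian $P$-property* if $\max_iD_i(x,x')>0$ whenever $x\ne x'$;
* the *relatively Cartesian $P_0$-property* if, whenever $g(x)\ne g(x')$, some $i$ has $g_i(x)\ne g_i(x')$ and $D_i(x,x')\ge0$.

Each property implies the next. Every superset of an H-differential is again an H-differential, so $T$ must be tied to $f,g$ before these properties can control it.

**Corollary 4.2.** *Suppose that each $(A,B)\in T$ is a limit of pairs $(f'(x^k),g'(x^k))$, where $x^k\to\bar x$ are points at which $f$ and $g$ are differentiable. This covers the Fréchet derivative at $\bar x$ and the Bouligand subdifferential of a semismooth pair $(f,g)$. Then $0\in T_\Psi$ if and only if $\bar x$ solves GSCCP(f, g), in each of the following cases.*

(i) *Condition (W) holds, and $f,g$ have the relatively uniform Cartesian $P$-property.*

(ii) *Condition (S) holds, $g$ is a homeomorphism of $J$, each $B$ is nonsingular, and $f,g$ have the relatively Cartesian $P_0$- or $P$-property.*

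**Proof.** (i) Apply the hypothesis to $x^k+\varepsilon h$ and $x^k$. Divide by $\varepsilon^2$, let $\varepsilon\downarrow0$, and then let $k\to\infty$. This gives

$$\max_i\langle(Ah)_i,(Bh)_i\rangle\ge\mu\|h\|^2 .$$

So $B$ is nonsingular and $AB^{-1}$ has the Cartesian $P$-property.

(ii) For large $k$, the map $H=f\circ g^{-1}$ is differentiable at $z^k=g(x^k)$, with derivative $f'(x^k)g'(x^k)^{-1}$. For $y\ne0$ and $\varepsilon>0$,

$$\max_{i:\,y_i\ne0}\langle y_i,\,H_i(z^k+\varepsilon y)-H_i(z^k)\rangle\ge0 .$$

Dividing by $\varepsilon$ and taking the same limits shows that $AB^{-1}$ has the Cartesian $P_0$-property.

In both cases Theorem 4.1 applies. $\square$

The rest of this section concerns the sharpness of the hypotheses.

**Proposition 4.3.** *Let $\psi(a,b)=\sum_i\psi^{(i)}(a_i,b_i)$, where each $\psi^{(i)}$ is differentiable, nonnegative, and zero exactly at complementary pairs. Suppose that stationary points are solutions whenever $g(x)=x$ and $f$ is affine with a Cartesian $P$ (respectively $P_0$) linear part. Then (W) (respectively (S)) holds everywhere.*

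**Proof.** The gradient of $\psi^{(i)}$ vanishes at complementary pairs. So if the condition fails at $(a,b)$, some non-complementary block has $u_i=v_i=0$, or $\langle u_i,v_i\rangle<0$, or, in the case of (S), $u_i\ne0$ and $\langle u_i,v_i\rangle=0$. Set the other blocks of $a$ and $b$ to zero.

If $u=v=0$, let $M$ be the identity. Otherwise put

$$My=\frac{-\langle u,v\rangle y+\langle u,y\rangle v-\langle v,y\rangle u}{\|u\|^2}.$$

In either case $M^*u=-v$. The map $M$ is positive definite in the first two cases and skew-adjoint in the third, so it has the Cartesian $P$- or $P_0$-property as required. For $f(x)=a+M(x-b)$, the point $\bar x=b$ is stationary and is not a solution. $\square$

For instance, the function in Proposition 3.4(iii) has $(u,v)=(-2,1)$ at $(a,b)=(-1,1)\in\mathbb R^2$. So some restriction on the point is unavoidable for that function. We do not know whether $a,b\in K$ alone suffices.

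On the orthant, a direct computation gives $u\ge0$ whenever $a,b\ge0$, for each merit function of Section 3. There the cone condition in Theorem 4.1(b) follows from feasibility. On other symmetric cones, feasibility cannot replace it.

**Example 4.4.** Let $J$ be the real symmetric $2\times2$ matrices with the trace inner product. Take $\theta=\frac12$ and

$$a=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad b=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

Then $c^2=a+b$ has eigenvalues $\lambda_\pm=1\pm1/\sqrt2$, with eigenprojections $e_\pm$. In (3.2) we may take $w=c-e$, which gives $u=(c-a)\circ w$ and

$$\langle u,e_\pm\rangle=\big(\sqrt{\lambda_\pm}-1\big)\big(\sqrt{\lambda_\pm}-\langle a,e_\pm\rangle\big).$$

The last factor is positive, because $\langle a,e_\pm\rangle\le\min\{1,\lambda_\pm\}<\sqrt{\lambda_\pm}$. So the two inner products have opposite signs, and some $\xi\succ0$ is orthogonal to $u$.

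For large $\beta$, the map

$$My=\beta\langle\xi,y\rangle\xi-\frac{\langle v,y\rangle}{\|u\|^2}\,u$$

has the Cartesian $E$-property, and $M^*u=-v$. With $f(x)=a+M(x-b)$ and $g(x)=x$, the point $\bar x=b$ is feasible and stationary. It is not a solution, since $\langle a,b\rangle=\frac12$.

## 5. Conclusions

When the H-differential of $g$ consists of nonsingular maps, the Cartesian, semimonotone and regularity criteria of Theorem 4.1 all follow from the identity (4.1) and a sign condition on $\psi$. For the FB function, differentiability and the strict sign condition both follow from Lemma 3.2 by solving $c\circ w=p$. The semimonotone criterion also needs a cone condition on the gradient, and Example 4.4 shows that it cannot be omitted.
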